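# A SHORT PROOF OF ASYMPTOTIC SEPARATION FOR POSITIVE AND UNLABELED FUNCTIONAL DATA, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

Two populations of curves can often be told apart almost perfectly by a single projection. Theorem 4.1 of Terada, Ogasawara and Nakata (2020) asserts that this remains possible when only positive and unlabeled curves are available. Our first contribution is a short proof of its first assertion, that the estimated distance between classes eventually dominates the distance within a class. The proof uses only Weyl's inequality, Parseval's identity and Chebyshev's inequality, and it works under weaker assumptions. Our second contribution concerns the remaining assertion, that a sample of bounded curves is eventually classified without any error. This assertion is false as stated, and we give a counterexample. We then show that the proportion of errors tends to zero under the original assumptions, and that the original conclusion holds under an additional tail condition.

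*Key words and phrases.* Functional data analysis, PU learning, perfect classification, spectral cut-off.

## 1. Introduction

Classification of curves differs in an important way from classification of vectors. A mean difference that is small in the $L_2$ norm may be very large relative to the variances of the higher principal components. Delaigle and Hall (2012) showed that a linear classifier can then have an error rate tending to zero.

In many applications, labels are available for only some members of one class. This is called positive and unlabeled (PU) classification; see Elkan and Noto (2008). Terada, Ogasawara and Nakata (2020), henceforth TON, noticed that the Delaigle–Hall direction can be estimated up to scale from PU data, without knowledge of the class prior. They project the curves on the estimated direction and cluster the scores. Their Theorem 4.1 is the guarantee for this procedure.

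The difficulty in such a result is that the direction involves a growing number of estimated eigenfunctions, weighted by the reciprocals of small estimated eigenvalues. The usual approach bounds the error of each eigenfunction (Bosq (2000), Lemma 4.3) and adds the errors. It requires simple eigenvalues, a choice of signs, and control of all the retained spacings and of their number. For example, the closest supervised result that we know, Theorem 2 in the arXiv version of Kraus and Stefanucci (2019), has a condition on the sum of the reciprocal spacings. The assumptions of TON likewise involve every retained spacing. We have not had access to the supplement containing their proof, so our comparison is with their published statement and with this standard approach.

In this paper we bound the truncated inverse of the covariance operator in one step, without estimating any eigenfunction. The error in the direction turns out to be bounded in probability, while the projected mean difference diverges. Separation follows immediately.

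The device behind the bound is classical: a Hilbert–Schmidt norm is computed using the eigenbases of two different operators. Gesztesy, Pushnitski and Simon (2008, Section 4) trace it to Löwner (1934). It appears in De Vito, Rosasco and Toigo (2014, Lemma 7), with a proof credited to Maurer, and Giulini (2016) applies it to principal component analysis. Bounds for spectral projections that use only the gap at the cut-off are also known (Zwald and Blanchard (2005)). Our observation is that this device supplies all the perturbation theory that the PU problem needs.

The theorem of TON cannot be proved in its entirety, because its second half is false. We prove the first half in a stronger form, disprove the second half, and give two corrected versions of it. The whole proof of the first half is in Appendices A and B.

## 2. Preliminaries

Let $(Y,R,X)$ and $(Y_i,R_i,X_i)$, $i=1,\dots,n$, be independent and identically distributed. Here $X$ is a random element of $L_2(\mathcal I)$ for a compact interval $\mathcal I$, $Y\in\{-1,1\}$ is its class, and $R=1$ indicates that the label is observed. Write $\Pi_k$ for the law of $X$ given $Y=k$, and $\mu_k$ for its mean. We use the general assumption of TON throughout:

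- $\pi:=\mathbb P(Y=1)>0$, $\ \mathbb P(R=1\mid X,Y=1)=\lambda>0$ and $\mathbb P(R=1\mid X,Y=-1)=0$;
- $\mu_1=0$ and $\mu_{-1}=\mu\ne0$;
- both covariance functions are continuous, bounded and strictly positive definite, the last meaning that the covariance operators are injective.

The two covariance functions may differ.

### 2.1. The PU distance

Let $C$ be the covariance operator of $\Pi_1$. Let $\theta_1\ge\theta_2\ge\cdots>0$ be its eigenvalues, and fix a corresponding orthonormal eigenbasis $\{\phi_j\}$. Put $\nu:=\mathbb E[X]=(1-\pi)\mu$. With $n_{\rm obs}:=\sum_iR_i$, the estimators are

$$
\hat\mu_1=\frac1{n_{\rm obs}}\sum_{R_i=1}X_i,\qquad
\hat\nu=\frac1n\sum_{i=1}^nX_i-\hat\mu_1,\qquad
\hat C=\frac1{n_{\rm obs}}\sum_{R_i=1}X_i\otimes X_i-\hat\mu_1\otimes\hat\mu_1 .
$$

Let $\hat\theta_1\ge\hat\theta_2\ge\cdots\ge0$ be the eigenvalues of $\hat C$, and let $\{\hat\phi_j\}$ be a corresponding orthonormal basis of $L_2(\mathcal I)$. Define

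$$
\psi_r=\sum_{j=1}^r\theta_j^{-1}\langle\nu,\phi_j\rangle\phi_j,\qquad
\hat\psi_r=\sum_{j=1}^r\hat\theta_j^{-1}\langle\hat\nu,\hat\phi_j\rangle\hat\phi_j,\qquad
\hat d_r(f,g)=|\langle f-g,\hat\psi_r\rangle| .
$$

The algorithm of TON divides the scores $\langle X_i,\hat\psi_r\rangle$ into two clusters. The cluster with more labeled curves is declared positive.

### 2.2. The statement under study

Put

$$
s_r=\sum_{j=1}^r\theta_j^{-1}\langle\nu,\phi_j\rangle^2,\qquad
\Delta_r=\langle\mu,\psi_r\rangle,\qquad
\sigma_{kr}^2=\mathrm{Var}_k\langle X,\psi_r\rangle .
$$

In this notation, the conditions of TON are as follows:

- (a) $\sup_{t\in\mathcal I}\mathbb E_k|X(t)|^4<\infty$ for $k=\pm1$;
- (b) the $\theta_j$ are distinct;
- (c) $s_r^2/\sigma_{kr}^2\to\infty$ as $r\to\infty$, for $k=\pm1$;
- (a′) $\mathbb P(\|X\|<M)=1$ for some $M$.

They take $\eta_n\downarrow0$ with $n\eta_n^5\to\infty$, and $r_n\uparrow\infty$ with

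$$
r_n\le\hat R_n:=\inf\{j:\hat\theta_j-\hat\theta_{j+1}<\eta_n\}-1 .
$$

Their theorem makes two assertions.

**(I)** Under (a), (b) and (c), for $U\sim\Pi_k$ and $V,V'\sim\Pi_{-k}$,

$$
\mathbb P\big(\hat d_{r_n}(U,V)>\hat d_{r_n}(V,V')\big)\to1 .
$$

**(II)** Under (a′), (b) and (c),

$$
\mathbb P\Big(\min_{Y_i\ne Y_j}\hat d_{r_n}(X_i,X_j)>\max_{i}\min_{j\ne i,\ Y_j=Y_i}\hat d_{r_n}(X_i,X_j)\Big)\to1, \tag{2.1}
$$

and with probability tending to one no curve is misclassified.

Since $\sigma_{1r}^2=s_r=(1-\pi)\Delta_r$, condition (c) implies that $\pi<1$ and that

$$
\Delta_r\to\infty,\qquad \sigma_{kr}/\Delta_r\to0\quad(k=\pm1). \tag{2.2}
$$

Each of (a) and (a′) implies $\mathbb E\|X\|^4<\infty$. We replace the requirements on $\eta_n$ and $r_n$ by the following weaker one, in which $r_n$ may depend on the data:

- (T) $0<\eta_n\to0$, $\ \liminf n\eta_n^4>0$, $\ r_n\to\infty$ in probability, and $\mathbb P(\hat\theta_{r_n}-\hat\theta_{r_n+1}\ge\eta_n)\to1$.

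Under (c) and (T), the numbers $n_{\rm obs}$, $\hat\theta_{r_n}$ and $\Delta_{r_n}$ are positive with probability tending to one. Quantities that involve their reciprocals may be defined arbitrarily otherwise.

## 3. Theoretical properties

### 3.1. Separation of the two classes

We begin with a deterministic bound, in which $\|\cdot\|_{\rm HS}$ denotes the Hilbert–Schmidt norm.

**PROPOSITION 3.1.** *If $\hat\theta_r-\hat\theta_{r+1}\ge\eta>0$ and $\|\hat C-C\|_{\rm HS}\le\eta/2$, then*

$$
\|\hat\psi_r-\psi_r\|\le\frac{\|\hat\nu-\nu\|}{\eta}+\frac{4\|\nu\|\,\|\hat C-C\|_{\rm HS}}{\eta^2}.
$$

PROOF. See Appendix A. □

Only one spacing enters, and the right-hand side does not involve $r$. Hence the bound applies directly to a growing, data-dependent number of components.

**THEOREM 3.2.** *Assume $\mathbb E\|X\|^4<\infty$, (c) and (T). Then*

$$
\|\hat\psi_{r_n}-\psi_{r_n}\|=O_P(n^{-1/2}\eta_n^{-2})=O_P(1). \tag{3.1}
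$$

*If $U\sim\Pi_k$ and $V,V'\sim\Pi_{-k}$ are each independent of $r_n$, then*

$$
\hat d_{r_n}(U,V)/\Delta_{r_n}\to1\quad\text{and}\quad\hat d_{r_n}(V,V')/\Delta_{r_n}\to0
$$

*in probability. In particular, assertion (I) holds.*

PROOF. See Appendix B. □

The independence requirement is empty when $r_n$ is nonrandom, in which case $U,V,V'$ may depend on the sample in any way. It also holds for new curves, however $r_n$ is chosen from the sample. Training curves with a data-dependent $r_n$ are treated in Appendix D. Condition (b) is not used, and $n\eta_n^5\to\infty$ has been relaxed to $\liminf n\eta_n^4>0$.

### 3.2. A counterexample to error-free classification

Condition (c) controls a typical curve, whereas (II) concerns the worst of $n$ curves. Boundedness does not bridge this difference.

EXAMPLE 1. Let $\pi=\lambda=1/2$, and let $\{\phi_j\}_{j\ge1}$ be the orthonormal cosine basis of $L_2[0,1]$. Let $\xi,J,K$ be independent, with $\xi$ uniform on $\{-1,0,1\}$, $\mathbb P(J=j)=3\cdot4^{-j}$ and $\mathbb P(K=j)=2^{-j}$ for $j\ge1$. Define

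$$
X=\xi\,2^{-J}\phi_J\quad\text{under }\Pi_1,\qquad
X=\sum_{j\ge K}2^{-j}\phi_j\quad\text{under }\Pi_{-1}.
$$

**PROPOSITION 3.3.** *Example 1 satisfies the general assumption and conditions (a), (a′), (b) and (c). For every choice of $\eta_n$ and $r_n$ satisfying (T), with probability tending to one, a negative curve and an unlabeled positive curve have the same score. Hence the probability in (2.1) tends to zero. Moreover, any rule that labels unlabeled curves with equal scores alike makes an error with probability tending to one.*

PROOF. See Appendix C. □

The reason is that $K$ has a heavier tail than $J$. Some negative curve is therefore orthogonal to every positive curve in the sample, and the projection cannot distinguish it from the zero curve.

### 3.3. Classification of the whole sample

Assertion (II) can be repaired by weakening its conclusion or by adding an assumption. For the latter, put

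$$
e_{ir}=\langle X_i-\mu_{Y_i},\psi_r\rangle/\Delta_r
$$

and consider the condition

- (d) $\max_{i\le n}|e_{ir_n}|\to0$ in probability.

For nonrandom $r_n$, this is the population tail condition that $n\,\mathbb P(|e_{1r_n}|>\delta)\to0$ for every $\delta>0$. It does not involve the estimated direction.

**THEOREM 3.4.** *Assume $\mathbb E\|X\|^4<\infty$, (c) and (T).*

*(i) Suppose that the clustering step returns two clusters whose within-cluster sum of squares is at most a fixed multiple of the minimum. Then the proportion of misclassified curves tends to zero in probability.*

*(ii) Suppose that (a′) holds or that $\liminf n\eta_n^8>0$. Then (d) is necessary and sufficient for*

$$
\frac{\max_{Y_i=Y_j}\hat d_{r_n}(X_i,X_j)}{\min_{Y_i\ne Y_j}\hat d_{r_n}(X_i,X_j)}\to0\quad\text{in probability}. \tag{3.2}
$$

*Under (d), therefore, (2.1) holds. Furthermore, the algorithm with Ward's method, or with single, complete or average linkage, then makes no error with probability tending to one.*

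PROOF. See Appendix D. □

Part (i) covers exact 2-means clustering. It also covers Ward's method, which on the real line attains the minimal sum of squares up to an absolute constant factor (Großwendt, Röglin and Schmidt (2019), Theorem 24).

Condition (d) can be viewed as a quantitative form of (c). Suppose that $r_n$ is nonrandom and that the standardized projections $\langle X-\mu_k,\psi_r\rangle/\sigma_{kr}$ are sub-Gaussian under $\Pi_k$, uniformly in $r$. By the union bound, (d) then holds whenever both ratios in (c), evaluated at $r_n$, grow faster than $\log n$.

## 4. Conclusion

Separation by the PU distance follows from one deterministic inequality and the root-$n$ consistency of the sample moments. Ties among eigenvalues are harmless, since only the spacing at the cut-off matters.

The original assumptions give a vanishing proportion of errors, but they do not give an error-free sample. Condition (d) restores that conclusion. One limitation is that we have shown (d) to be necessary only for the strong separation (3.2). A particular clustering method may be error-free under a weaker condition.

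## APPENDIX A: PROOF OF PROPOSITION 3.1

Weyl's inequality (see Bosq (2000), Lemma 4.2) states that the $j$th largest eigenvalues of two compact positive operators differ by at most the operator norm of their difference. Thus $|\hat\theta_j-\theta_j|\le\eta/2$ for all $j$. Since $\hat\theta_r\ge\eta$, we also have $\theta_r\ge\eta/2$.

Put $a_j=1/\theta_j$ and $\hat a_j=1/\hat\theta_j$ for $j\le r$, and $a_j=\hat a_j=0$ for $j>r$. All these numbers lie in $[0,2/\eta]$, and

$$
|\hat a_i-a_j|\le4\eta^{-2}|\hat\theta_i-\theta_j|\qquad\text{for all }i,j. \tag{A.1}
$$

Indeed, the left side equals $\hat a_ia_j|\hat\theta_i-\theta_j|$ if $i,j\le r$, and it vanishes if $i,j>r$. In the remaining case it is at most $2/\eta$, while $|\hat\theta_i-\theta_j|\ge|\hat\theta_i-\hat\theta_j|-\eta/2\ge\eta/2$.

Let $A=\sum_ja_j\,\phi_j\otimes\phi_j$ and $\hat A=\sum_i\hat a_i\,\hat\phi_i\otimes\hat\phi_i$. By self-adjointness,

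$$
\langle(\hat A-A)\hat\phi_i,\phi_j\rangle=(\hat a_i-a_j)\langle\hat\phi_i,\phi_j\rangle,\qquad
\langle(\hat C-C)\hat\phi_i,\phi_j\rangle=(\hat\theta_i-\theta_j)\langle\hat\phi_i,\phi_j\rangle .
$$

Square these identities and sum over $i,j$. Parseval's identity and (A.1) give

$$
\|\hat A-A\|_{\rm HS}\le4\eta^{-2}\|\hat C-C\|_{\rm HS}.
$$

Finally, $\hat\psi_r-\psi_r=\hat A(\hat\nu-\nu)+(\hat A-A)\nu$, and $\hat A$ has operator norm at most $1/\eta$. □

## APPENDIX B: PROOF OF THEOREM 3.2

In a Hilbert space, the average of $N$ independent copies of $\zeta$ estimates $\mathbb E\zeta$ with mean squared error at most $\mathbb E\|\zeta\|^2/N$. We apply this to $X$ and to $X\otimes X$, noting that $\|X\otimes X\|_{\rm HS}=\|X\|^2$. Given $R_1,\dots,R_n$, the labeled curves are independent with law $\Pi_1$, and $n_{\rm obs}/n\to\pi\lambda>0$ almost surely. Hence

$$
\|\hat\nu-\nu\|+\|\hat C-C\|_{\rm HS}=O_P(n^{-1/2})=o_P(\eta_n).
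$$

So Proposition 3.1 applies with probability tending to one, and it gives (3.1).

Now let $W\sim\Pi_k$ be independent of $r_n$, and write

$$
\frac{\langle W,\hat\psi_{r_n}\rangle}{\Delta_{r_n}}
=\mathbb 1(k=-1)+\frac{\langle W-\mu_k,\psi_{r_n}\rangle}{\Delta_{r_n}}
+\frac{\langle W,\hat\psi_{r_n}-\psi_{r_n}\rangle}{\Delta_{r_n}} . \tag{B.1}
$$

Given $r_n$, the second term has mean zero and variance $\sigma_{kr_n}^2/\Delta_{r_n}^2$. It is therefore $o_P(1)$, by (2.2) and Chebyshev's inequality. The third term is $O_P(1)/\Delta_{r_n}=o_P(1)$, by (3.1) and (2.2). Take $W=U,V,V'$ in turn and subtract. □

## APPENDIX C: PROOF OF PROPOSITION 3.3

*The assumptions hold.* All curves are continuous and bounded in absolute value by $\sqrt2$. This gives (a), (a′) and, by dominated convergence, continuous bounded covariance functions. The positive class has mean zero and

$$
C=\sum_j2\cdot16^{-j}\,\phi_j\otimes\phi_j ,
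$$

so $C$ is injective and (b) holds. If $\mathrm{Var}_{-1}\langle X,f\rangle=0$, then $\sum_{j\ge l}2^{-j}\langle f,\phi_j\rangle$ does not depend on $l$. Taking differences gives $f=0$, so the other covariance operator is also injective.

Next, $\langle\mu,\phi_j\rangle=2^{-j}\mathbb P(K\le j)\ge2^{-j-1}$. Thus $\mu\ne0$, $\langle\nu,\phi_j\rangle\ge2^{-j-2}$ and $s_r\to\infty$, which is (c) for $k=1$.

For $k=-1$, put $w_j=2^{-j}\theta_j^{-1}\langle\nu,\phi_j\rangle\ge4^j/8$ and $T_r=\sum_{j\le r}w_j$. Under $\Pi_{-1}$, the variable

$$
\frac{\langle X,\psi_r\rangle}{T_r}=\frac1{T_r}\sum_{K\le j\le r}w_j
$$

lies in $[0,1]$ and tends to one almost surely. By bounded convergence, $\Delta_r/T_r\to1$ and $\sigma_{-1,r}/T_r\to0$. Since $s_r=\Delta_r/2$, (c) follows.

Sequences $r_n$ of the kind required by TON exist. Indeed, by Weyl's inequality and the strong law of large numbers, each fixed empirical spacing has a positive limit, so $\hat R_n\to\infty$ almost surely.

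*Two scores coincide.* Let $m=\lceil\log_3n\rceil$ and consider three events:

1. Every positive curve in the sample has $J\le m$.
2. Some negative curve has $K>m$.
3. Some unlabeled positive curve has $\xi=0$.

Their complements have probabilities at most $n4^{-m}$, $(1-2^{-m-1})^n$ and $(11/12)^n$, respectively. All three bounds tend to zero.

On the first event, the range of $\hat C$ lies in $H=\mathrm{span}(\phi_1,\dots,\phi_m)$. Hence $\hat\psi_r\in H$ for every $r$ with $\hat\theta_r>0$. The curves supplied by the second and third events are both orthogonal to $H$, so both have score zero. The minimum between-class distance in (2.1) is then zero, and the strict inequality fails. A rule that gives these two curves the same label misclassifies one of them. □

Ward's method and the three linkage methods merge all equal scores before merging unequal ones. By (D.2) below, the scores are not all equal, with probability tending to one. These methods therefore make an error in Example 1 with probability tending to one.

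## APPENDIX D: PROOF OF THEOREM 3.4

Rescaling the scores affects none of the statements, so we work with

$$
z_i=\langle X_i,\hat\psi_{r_n}\rangle/\Delta_{r_n},\qquad y_i=\mathbb 1(Y_i=-1).
$$

By the identity (B.1), together with (3.1) and (2.2),

$$
|z_i-y_i-e_{ir_n}|\le\gamma_n\|X_i\|,\qquad
\gamma_n:=\frac{\|\hat\psi_{r_n}-\psi_{r_n}\|}{\Delta_{r_n}}=o_P(n^{-1/2}\eta_n^{-2})=o_P(1). \tag{D.1}
$$

Let $n_{\min}$ be the size of the smaller class. Since $0<\pi<1$, we have $n/n_{\min}=O_P(1)$.

*The scores are accurate in mean square.* We claim that

$$
v_n:=\frac1n\sum_{i=1}^n(z_i-y_i)^2=o_P(1). \tag{D.2}
$$

By (D.1), it suffices to show that $n^{-1}\sum_ie_{ir_n}^2=o_P(1)$. By (2.2), $\mathbb E[e_{1r}^2]\to0$ as $r\to\infty$. Markov's inequality now settles the case of nonrandom $r_n$.

In general, $r_n$ belongs with probability tending to one to the nonrandom set

$$
S_n=\{r:\theta_r\ge\eta_n/2,\ \Delta_r\ge1\},
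$$

which has at most $2\,\mathrm{tr}(C)/\eta_n$ elements. For $r\in S_n$ we have $\|\psi_r\|^2\le s_r/\theta_r\le2\Delta_r/\eta_n$, and so $\mathbb E[e_{1r}^4]\le4\eta_n^{-2}\mathbb E\|X-\mu_Y\|^4$. Bounding a maximum by a sum gives

$$
\mathbb E\max_{r\in S_n}\Big(\frac1n\sum_{i=1}^ne_{ir}^2-\mathbb E[e_{1r}^2]\Big)^2=O(n^{-1}\eta_n^{-3})\to0 .
$$

This proves (D.2).

If $r_n$ does not depend on the order of the observations, exchangeability gives

$$
\mathbb E\min\{1,(z_i-y_i)^2\}\le\mathbb E\min\{1,v_n\}\to0 .
$$

Thus the limits in Theorem 3.2 also hold for three fixed training curves, conditionally on their classes.

*Proof of (i).* Let $g_i$ be the mean of the cluster containing $z_i$. The partition into true classes has sum of squares at most $nv_n$. Hence $n^{-1}\sum_i(g_i-z_i)^2=o_P(1)$, and therefore $n^{-1}\sum_i(g_i-y_i)^2=o_P(1)$.

Call an index $i$ good if $|g_i-y_i|<1/2$. All but $o_P(n)$ indices are good, and good indices from different classes lie in different clusters. With probability tending to one, both classes contain good indices. One of the two clusters then contains all good positive indices, and the other contains all good negative indices. The latter contains only $o_P(n)$ labeled curves, whereas $n_{\rm obs}/n\to\pi\lambda>0$. So, with probability tending to one, every good index is classified correctly.

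*Proof of (ii).* Under (a′), $\max_i\|X_i\|\le M$. In any case, the fourth moment and the union bound give $\max_i\|X_i\|=O_P(n^{1/4})$. Under either assumption of (ii), it follows that $\gamma_n\max_i\|X_i\|=o_P(1)$. By (D.1), condition (d) is therefore equivalent to

$$
\delta_n:=\max_i|z_i-y_i|=o_P(1).
$$

If this holds, distances within a class are at most $2\delta_n$ and distances between classes are at least $1-2\delta_n$. This gives (3.2) and (2.1).

Conversely, assume (3.2). Each class contains an index with $(z_i-y_i)^2\le nv_n/n_{\min}=o_P(1)$. The minimum between-class distance is thus at most $1+o_P(1)$, and (3.2) shows that both classes have diameter $o_P(1)$. Comparing each score with the chosen score in its class gives $\delta_n=o_P(1)$.

It remains to treat the clustering step under (d). With probability tending to one, $n_{\rm obs}>0$, $n_{\min}>0$ and

$$
\delta_n<\tfrac14,\qquad 8\delta_n^2\,n/n_{\min}<(1-2\delta_n)^2 . \tag{D.3}
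$$

Work on this event. Suppose that at least three clusters remain and that each lies within one class. We show that the next merge stays within a class.

For the three linkage methods, two clusters of the same class exist, and their linkage is at most $2\delta_n$. Any linkage between classes is at least $1-2\delta_n$, which is larger.

For Ward's method we argue directly; see Großwendt, Röglin and Schmidt (2019) for general recovery results of this kind. Merging clusters $G$ and $G'$ costs

$$
\frac{|G||G'|}{|G|+|G'|}(\bar z_G-\bar z_{G'})^2 .
$$

If they belong to different classes and $|G|\le|G'|$, this is at least $|G|(1-2\delta_n)^2/2$. If $G$ is not a whole class, it can be merged within its class at cost at most $4\delta_n^2|G|$. If $G$ is a whole class, two clusters of the other class can be merged at cost at most $4\delta_n^2n\le4\delta_n^2|G|\,n/n_{\min}$. By (D.3), the merge within a class is cheaper in both cases.

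By induction, the final two clusters are the two classes. All labeled curves lie in the positive one, so every assigned label is correct. □
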